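\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Def}{\operatorname{Def}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private One-Bit Tensor Completion:\\ Optimal Privacy Cost in Polynomial Time, and a Barrier for Gaussian Gradient Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Completing a low-rank tensor from binary ratings is costly in two ways. Known polynomial-time methods need far more ratings than the tensor has parameters, and differential privacy requires further data. We show that these two costs need only be added. Consider a tensor of fixed order $k\ge3$, side $d$, multilinear rank at most $r$ and bounded entries. Suppose that $n\le d^k$ uniformly sampled entries, in expectation, are observed through a known link with positive derivative. For $\epsilon\le1$ we give a polynomial-time, purely $\epsilon$-differentially private estimator with mean squared error
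\[
O\Big(\frac{r^{\lceil k/2\rceil}d^{k/2}\log^2d}{n}+\frac{rd+r^k}{n\epsilon}\Big).
\]
No incoherence or condition number is assumed. We prove that the second term is optimal up to a constant among all private estimators. We then show that Gaussian gradient perturbation cannot achieve this. For logistic or probit links and $\epsilon\le d^{-1/2}$, any procedure that reads the ratings through adaptive sums with Gaussian noise, under a budget $\epsilon$ per rating, needs $\widetilde\Omega(\min\{d/\epsilon^2,\,d^{k/2}/\epsilon\})$ ratings. This holds at rank one, with unlimited computation and any number of iterations. At rank one and $\epsilon=d^{1-k/2}$, such procedures need $\widetilde\Omega(d^{k-1})$ ratings, whereas ours needs $\widetilde O(d^{k/2})$.
\end{abstract}

\section{Introduction}

Feedback in a recommendation system is often a single bit, and it often has more than two indices: a user likes or dislikes an item in some context. One-bit matrix completion~\cite{DPBW} and its tensor versions~\cite{GPY,WL} model such bits as noisy signs of a low-rank array of preferences. Since the bits are personal, the estimate of that array should satisfy differential privacy (DP)~\cite{DMNS}.

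Li, Wei, Huang, Mao and Wang~\cite{LWHMW} introduced DP to one-bit matrix completion. They compared perturbations of the input, the objective, the gradient and the output, with the aim of losing little accuracy. They left binary tensors for future work.

Tensors bring an obstacle that matrices do not have. A tensor of order $k$, side $d$ and constant rank has $O(d)$ parameters, but known polynomial-time methods need about $d^{k/2}$ observations to complete it~\cite{BM,MS}. Privacy alone turns $d$ into $d/\epsilon$. The natural guess for an efficient private method is therefore the product $d^{k/2}/\epsilon$, since such a method works in a convex relaxation of effective dimension $d^{k/2}$.

We show that the sum $d^{k/2}+d/\epsilon$ suffices, up to logarithms. We also show that, at high privacy, Gaussian gradient perturbation cannot do better than the product. The choice of mechanism thus changes the exponent of the sample size. Our contributions, for fixed $k\ge3$, bounded entries and uniform sampling, are the following.

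\begin{itemize}
\item We give a polynomial-time $\epsilon$-DP estimator whose error is the sum of a term free of $\epsilon$ and the term $(rd+r^k)/(n\epsilon)$. It protects both the value and the presence of each rating (Theorem~\ref{th:upper}). At constant rank, privacy leaves our error bound unchanged in order for all $\epsilon\ge d^{1-k/2}$.

\item We prove that the term $(rd+r^k)/(n\epsilon)$ is necessary, even for $(\epsilon,\epsilon/4)$-DP with public positions (Theorem~\ref{th:lower}). Whenever this term dominates, the minimax rate is attained in polynomial time, with no logarithmic loss.

\item For logistic or probit links and $\epsilon\le d^{-1/2}$, we prove that adaptive Gaussian perturbation with a per-rating budget needs $\widetilde\Omega(\min\{d/\epsilon^2,d^{k/2}/\epsilon\})$ ratings (Theorem~\ref{th:grad}). No hardness conjecture is used. The bound does not cover Laplace noise or amplification by secret subsampling.
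\end{itemize}

Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} states the algorithm and the theorems, Section~\ref{sec:cmp} compares them, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}

\subsection{One-Bit Tensor Completion}

Ghadermarzy, Plan and Yilmaz~\cite{GPY} and Wang and Li~\cite{WL} obtained statistical guarantees for binary tensors without privacy. Barak and Moitra~\cite{BM} gave a semidefinite method for noisy tensor completion at the $d^{k/2}$ scale and related this scale to the refutation of random XOR formulas. Spectral methods reach the same scale~\cite{MS,XYZ}. Our relaxation is a Euclidean version of the Cauchy--Schwarz argument in~\cite{BM}. We do not claim the non-private scale $d^{k/2}$ as new.

\subsection{Differential Privacy}

Wei, Li, Mao and Wang~\cite{WLMW} applied input, gradient and output perturbation to tensor completion and assessed accuracy by experiments. Private decomposition and factor estimation for tensors are studied in~\cite{WA,CWC}. We know of no earlier rate-optimal guarantee for private tensor completion.

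Efficient exponential mechanisms based on convex programs were developed in~\cite{BST,HKM,HKMN}. The work closest to our algorithm is the sketch-and-decode framework of Chen, Sridharan and Steurer~\cite{CSS}, which runs the exponential mechanism on a linear sketch of a relaxation. Lemma~\ref{le:release} is a version of that principle. They also recover a subspace from a sketched matrix variable, for list-decodable mean estimation, and obtain additive privacy costs in other problems. Tensor completion is not among their applications. What we add is a lifted variable that exposes the mode subspaces of a tensor, and a refinement scheme that gives the optimal dependence on rank and accuracy.

Statistical query lower bounds are known for planted constraint problems and tensor PCA~\cite{FPV,DH}. They do not imply Theorem~\ref{th:grad}, because our analyst sees the sampled positions, can address individual ratings, and reuses the same ratings in every query. Our proof instead shows that certain posterior distributions remain almost log-concave. It adapts the transport proof of Gaussian inequalities by Cordero-Erausquin~\cite{CE}.

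\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Fix $k\ge3$, and let $d\ge2$, $1\le r\le d$ and $N=d^k$. Tensors are indexed by $\omega\in[d]^k$. The mode-$j$ unfolding of $X$ is the $d\times d^{k-1}$ matrix $X_{(j)}$. Let $\mathcal T_r$ be the set of tensors whose $k$ unfoldings all have rank at most $r$. It contains every tensor of CP rank at most $r$.

We write $|\cdot|$ for the Euclidean norm. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Constants $c,C$, and those hidden by $\lesssim$, depend only on $k$ and on $\alpha,h$ below.

\subsection{One-Bit Tensor Completion}

The unknown tensor $M$ lies in $\mathcal M_r=\{M\in\mathcal T_r:\|M\|_\infty\le\alpha\}$. Each index belongs to $\Omega$ independently with probability $p=n/N\le1$. We set $Y_\omega=0$ for $\omega\notin\Omega$. For $\omega\in\Omega$, independently,
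\[
Y_\omega=\begin{cases}+1&\text{with probability }h(M_\omega),\\-1&\text{with probability }1-h(M_\omega).\end{cases}
\]
The link $h:\R\to[0,1]$ is known and satisfies $h'\ge\kappa>0$ on $[-\alpha,\alpha]$. For running times we assume that its integral can be evaluated to $b$ bits in time polynomial in $b$. The logistic and probit links qualify.

Let $\bar X$ denote $X$ with its entries clipped to $[-\alpha,\alpha]$. We use the loss
\begin{equation}\label{eq:loss}
L_Y(X)=\sum_{\omega\in\Omega}\int_0^{\bar X_\omega}\big(h(t)-\mathbf 1\{Y_\omega=1\}\big)\,dt+\sqrt N\,\|X-\bar X\|_1 .
\end{equation}
For the logistic link and $X=\bar X$, this is the negative log-likelihood up to a constant. The integrand is nondecreasing and lies in $[-1,1]$, so $L_Y$ is convex. Changing one entry of $Y$ changes $L_Y(X)$ by at most $2\alpha$.

\subsection{Differential Privacy}

\begin{definition}
Two arrays $Y,Y'\in\{-1,0,1\}^{[d]^k}$ are neighbors if they differ in one entry. A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP(\mathcal A(Y)\in S)\le e^\epsilon\PP(\mathcal A(Y')\in S)+\delta$ for all neighbors and all events $S$. It is $\epsilon$-DP if this holds with $\delta=0$.
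\end{definition}

We say that \emph{positions are public} if the inequality is required only for neighbors with the same $\Omega$. The next lemma is the exponential mechanism~\cite{MT} on a linear image of a convex set. Its cost depends only on the dimension of the image.

\begin{lemma}[Release of a linear image]\label{le:release}
Let $\K$ be compact and convex, and let $\Phi:\K\to\R^s$ be linear. Let $F_Y:\K\to\R$ be continuous and convex, with $|F_Y-F_{Y'}|\le2\alpha$ for neighbors. For $\epsilon,\tau\in(0,1]$ there is an $\epsilon$-DP mechanism $\mathrm{Release}(\K,F_Y,\Phi,\epsilon,\tau)$ with the following property. With probability at least $1-3N^{-2}$, its output $z$ has a witness $w\in\K$ such that
\[
|\Phi w-z|\le\tau,\qquad F_Y(w)\le\min_{\K}F_Y+\frac{32\alpha(s+2\log N)}{\epsilon}.
\]
For the inputs used in Algorithm~\ref{alg}, it runs in time polynomial in $N$ and $1/\epsilon$.
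\end{lemma}

\section{Privacy-Preserving One-Bit Tensor Completion}\label{sec:main}

\subsection{Private Subspace Refinement}

We first define a relaxation of the low-rank tensors of unit norm. Put $k'=\lfloor k/2\rfloor$, $D=d^{k'}$ and $d_0=d^{k-2k'}\in\{1,d\}$. View a tensor $X$ as $d_0$ slices $X_i\in\R^{D\times D}$, and let $X^\flat\in\R^{d_0\times D^2}$ have the vectorized slices as rows. The partial transpose of a $D^2\times D^2$ matrix is $W^\Gamma_{(a,b),(a',b')}=W_{(a,b'),(a',b)}$. Let $\B$ consist of the tensors with $\|X\|_F\le1$ for which there exist $S,W$ with
\begin{equation}\label{eq:B}
\begin{pmatrix}S&X^\flat\\X^{\flat\top}&W\end{pmatrix}\succeq0,\qquad \tr S\le(2r)^{k-2k'},\qquad\|W^\Gamma\|_*\le(2r)^{k'}.
\end{equation}
This set is compact, convex and symmetric.

A random sketch of $\Delta\in\B$ would be too long. For even $k$, for instance, the squared Gaussian width of $\B$ is at least of order $d^{k/2}$. We therefore sketch an upper bound on the Gram matrix of one unfolding, using
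\[
\K_j=\{(\Delta,P):\ \Delta\in\B,\ P\succeq\Delta_{(j)}\Delta_{(j)}^\top,\ \tr P\le1\}.
\]
This set is convex by the Schur complement. The matrix $P$ is not determined by $\Delta$. However, every feasible $P$ reveals a subspace that nearly contains the leading mode-$j$ directions of $\Delta$, and $O(rd)$ linear measurements determine $P$ well enough to find it. Once the $k$ subspaces are known, only $O(r^k)$ coordinates remain.

Algorithm~\ref{alg} applies this step repeatedly to the residual and halves the error each time. Its parameters are
\[
\gamma=\frac1{2(1+\sqrt k)(3k+2)},\quad r'=\min\{d,\lceil2r/\gamma^2\rceil\},\quad s=\lceil C_1rd\rceil,\quad\rho_t=2^{-t}\alpha\sqrt N.
\]
Put $\Xi=r^{\lceil k/2\rceil}d^{k/2}\log^2d$. Let $T$ be the largest integer $T\ge0$ with
\begin{equation}\label{eq:T}
p\rho_T^2\ge C_0\big(\Xi+(rd+r^k)/\epsilon\big),
\end{equation}
and let $T=0$ if there is none. Here $C_1$, and then $C_0$, are sufficiently large constants.

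\begin{algorithm}[ht]
\caption{Private subspace refinement}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ratings $Y$; public parameters $n,r,\alpha,h,\epsilon$.
\STATE Set $X^0=0$. Draw a linear map $\Phi:\R^{d\times d}\to\R^s$ with independent random sign entries.
\FOR{$t=0,\dots,T-1$}
\STATE Set $\epsilon_t=2^{t-T}\epsilon/(k+1)$ and $F_Y(\Delta)=L_Y(X^t+\rho_t\Delta)$.
\FOR{$j=1,\dots,k$}
\STATE $z\leftarrow\mathrm{Release}(\K_j,F_Y,(\Delta,P)\mapsto\Phi P,\epsilon_t,1)$.
\STATE Find $\widehat P\succeq0$ with $\tr\widehat P\le1$ that minimizes $|\Phi\widehat P-z|$ to within $1$.
\STATE Let $\Pi_j$ project onto the top $r'$ eigenvectors of $\widehat P$.
\ENDFOR
\STATE Let $\Pi=\Pi_1\otimes\dots\otimes\Pi_k$, and identify its range isometrically with $\R^{(r')^k}$.
\STATE $G\leftarrow\mathrm{Release}(\B,F_Y,\Pi,\epsilon_t,\gamma)$.
\STATE Let $X^{t+1}\in\mathcal T_r$ be the truncated higher-order SVD of $X^t+\rho_tG$.
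\ENDFOR
\ENSURE $\widehat M=\bar X^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $0<\epsilon\le1$. Algorithm~\ref{alg} is $\epsilon$-DP and runs in time polynomial in $d^k$. For every $M\in\mathcal M_r$, both in expectation and with probability at least $1-C/N$,
\[
\frac1N\|\widehat M-M\|_F^2\le C\left(\frac{r^{\lceil k/2\rceil}d^{k/2}\log^2d}{n}+\frac{rd+r^k}{n\epsilon}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

At constant rank and accuracy, $n\asymp d^{k/2}\log^2d$ ratings allow $\epsilon=d^{1-k/2}$. By group privacy, any $d^{k/2-1}$ ratings are then protected together with privacy parameter one. Up to logarithms, this is the expected number of ratings of one user.

\subsection{Optimality of the Privacy Term}

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le1$ and $\delta\le\epsilon/4$. Every $(\epsilon,\delta)$-DP estimator, even with public positions, satisfies
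\[
\sup_{M\in\mathcal M_r}\frac1N\E\|\widehat M-M\|_F^2\ge\frac{\alpha^2}{4}\min\Big\{2^{-k},\frac{rd+r^k}{4n\epsilon}\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

Suppose that $\epsilon\le\min\{1,(rd+r^k)/\Xi\}$. Theorems~\ref{th:upper} and~\ref{th:lower} show that the minimax risk is then
\[
\Theta\big(\min\{1,(rd+r^k)/(n\epsilon)\}\big),
\]
and that a polynomial-time estimator attains it. In this range there is no gap between the statistical and the computational rate.

\subsection{A Barrier for Gradient Perturbation}

\begin{definition}
A \emph{Gaussian query mechanism with budget $\epsilon$} knows $\Omega$ and makes any finite number $Q$ of queries. The query $a_q\in\R^\Omega$ may depend on $\Omega$, on internal randomness and on all earlier answers. Its answer is
\[
Z_q=\ip{a_q}{Y}+\zeta_q,\qquad\zeta_q\sim\mathcal N(0,1)\text{ independent}.
\]
For every sequence of answers, $\sum_qa_{q\omega}^2\le\epsilon^2$ must hold for each $\omega\in\Omega$. The output is an arbitrary function of $\Omega$, the internal randomness and the answers.
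\end{definition}

Every function of one binary rating is affine in that rating. Hence each coordinate of a sum of per-rating gradients is a linear query plus a known offset. Gradient perturbation with $K$ iterations, clipping norm $b$ and noise deviation at least $b\sqrt K/\epsilon$ therefore has budget $\epsilon$. This is so for every parametrization, loss, initialization and public choice of batches. The usual calibration for $(\epsilon,\delta)$-DP adds more noise than this. The definition also covers Gaussian input perturbation, and objective perturbation of the logistic likelihood by a Gaussian linear term on the observed entries.

\begin{theorem}\label{th:grad}
Suppose that $h$ is analytic at $0$ and $h(-t)=1-h(t)$, as for the logistic and probit links. There is a prior on $\mathcal M_1$ with the following property. If
\[
\epsilon\le d^{-1/2}\qquad\text{and}\qquad n\le\frac1{\log^{2k+2}d}\,\min\Big\{\frac d{\epsilon^2},\frac{d^{k/2}}\epsilon\Big\},
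\]
then the output of every Gaussian query mechanism with budget $\epsilon$ satisfies, with probability $1-o(1)$,
\[
\|\widehat M-M\|_F^2\ge(1-o(1))\|M\|_F^2\qquad\text{and}\qquad\|M\|_F^2\ge cN.
\]
Here $o(1)\to0$ as $d\to\infty$, uniformly in $n$, $\epsilon$ and the mechanism.
\end{theorem}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

Below this sample size, the mechanism is asymptotically no better than the zero estimate. The proof alternates between two implications. First, as long as the queries are not aligned with $k-2$ of the factors of $M$, the posterior of the other two is close to a symmetric, strongly log-concave law. Second, under such posteriors the queries cannot be aligned with any $k-2$ factors. A continuity argument then shows that alignment never begins.

\section{Comparison of the Mechanisms}\label{sec:cmp}

Table~\ref{tab} lists the sample sizes for rank one and a small fixed error, in the range $n\le d^k$. For $\epsilon\le d^{1-k/2}$, the lower bound for Gaussian queries exceeds the requirement of Algorithm~\ref{alg} by a factor $d^{k/2-1}$, up to logarithms. This is so although Algorithm~\ref{alg} gives pure privacy, hides the positions and runs in polynomial time.

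\begin{table}[ht]
\centering
\caption{Number of ratings at rank one, with logarithmic factors omitted}\label{tab}
\begin{tabular}{lll}
\toprule
Mechanism&Number of ratings&At $\epsilon=d^{1-k/2}$\\
\midrule
Any private estimator&at least $d/\epsilon$&$d^{k/2}$\\
Algorithm~\ref{alg}&at most $d^{k/2}+d/\epsilon$&$d^{k/2}$\\
Gaussian queries, $\epsilon\le d^{-1/2}$&at least $\min\{d/\epsilon^2,d^{k/2}/\epsilon\}$&$d^{k-1}$\\
\bottomrule
\end{tabular}
\end{table}

We do not prove that the term $d^{k/2}$ is necessary in polynomial time. Rank-one sign tensors give instances of planted noisy $k$-XOR, for which this scale is widely conjectured to be necessary even without privacy; see~\cite{BM,FPV} for evidence.

\section{Conclusion}\label{sec:con}

One-bit tensor completion admits a polynomial-time, purely private estimator whose privacy cost is optimal up to a constant. At high privacy, Gaussian gradient perturbation needs polynomially more data, however much computation it uses.

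Three questions remain. The power of $r$ in the first term of Theorem~\ref{th:upper} may not be optimal. Theorem~\ref{th:grad} does not treat $\epsilon>d^{-1/2}$, other noise distributions or secret subsampling. Finally, Algorithm~\ref{alg} solves a convex program at each step of a sampler, so a practical method with the same guarantee is still to be found.

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{le:release}]
Put $t=2(s+2\log N)$. On a public cube containing $\Phi(\K)$, define
\[
f_Y(z)=\min_{w\in\K}\Big\{\frac{\epsilon}{16\alpha}F_Y(w)+\frac{2t}\tau|\Phi w-z|\Big\}.
\]
This function is convex and $(2t/\tau)$-Lipschitz. It changes by at most $\epsilon/8$ between neighbors, so a sample $z$ with density proportional to $e^{-f_Y}$ is $(\epsilon/4)$-DP.

The minimum of $f_Y$ is $f^*=\frac\epsilon{16\alpha}\min F_Y$, attained at some $z^*$. Convexity gives $f_Y(\frac{z+z^*}2)-f^*\le\frac12(f_Y(z)-f^*)$. A change of variables then gives $\E e^{(f_Y(z)-f^*)/2}\le2^s$. Hence $f_Y(z)\le f^*+t$ except with probability $N^{-2}$. In that case the minimizing $w$ is a witness, with distance at most $\tau/2$.

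To preserve pure privacy under approximate sampling, round $z$ to a public grid $\mathcal G$, moving it by at most $\tau/2$. With probability $N^{-2}$, output a uniform grid point instead. The resulting law is $(\epsilon/4)$-DP and gives each grid point mass at least $N^{-2}/|\mathcal G|$. A sampler with total variation error at most $\epsilon N^{-2}/(8|\mathcal G|)$ changes each mass by a factor in $[1-\epsilon/8,1+\epsilon/8]$. It is therefore $\epsilon$-DP, and it fails with probability at most $3N^{-2}$.

In Algorithm~\ref{alg}, the set $\K$, with its auxiliary variables, has a semidefinite description and polynomially bounded inner and outer radii. Thus $f_Y$ can be evaluated to exponentially small error in polynomial time. The dimension, the side of the cube, the Lipschitz constant and $\log|\mathcal G|$ are polynomially bounded. Such a log-concave density can be sampled in time polynomial in these quantities and in the logarithm of the inverse total variation error~\cite{LV}.
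\end{proof}

\begin{lemma}\label{le:width}
The set $\B$ contains every $X\in\mathcal T_{2r}$ with $\|X\|_F\le1$. Let $A$ have independent entries, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. If $p\sqrt N\ge\log d$, then $\E\sup_{X\in\B}\ip AX\lesssim\sqrt{p\,\Xi}$.
\end{lemma}

\begin{proof}
For the first claim, let $S$ project onto the column space of $X^\flat$, and let $W=X^{\flat\top}X^\flat$. The block matrix in~\eqref{eq:B} is then the Gram matrix of $(S\ \ X^\flat)$, and $\tr S\le(2r)^{k-2k'}$. Up to a permutation of columns, $W^\Gamma=\sum_iX_i\otimes X_i^\top$. Each slice has rank at most $(2r)^{k'}$, so $\|W^\Gamma\|_*\le\sum_i\|X_i\|_*^2\le(2r)^{k'}$.

For any $X\in\B$, factor the block matrix so that $S=UU^\top$, $W=VV^\top$ and $X^\flat=UV^\top$. Partial transposition preserves inner products, and therefore
\begin{equation}\label{eq:cs}
\ip AX^2\le\|U\|_F^2\|A^\flat V\|_F^2=\tr S\,\ip{A^{\flat\top}A^\flat}{W}\le(2r)^{\lceil k/2\rceil}\Big\|\sum_iB_i\Big\|,
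\end{equation}
where the matrices $B_i=A_i\otimes A_i^\top$ are independent.

The mean $\E B_i$ is $p$ times a permutation matrix. By sign symmetry, $\E B_iB_i^\top=\E(A_iA_i^\top\otimes A_i^\top A_i)$ is diagonal, with entries at most $p^2D^2+p$. The same holds for $\E B_i^\top B_i$. The matrix Bernstein inequality and a union bound give
\[
(\E\max_i\|B_i\|^2)^{1/2}=(\E\max_i\|A_i\|^4)^{1/2}\lesssim pD\log d+\log^2d.
\]
For independent centered matrices $S_i$ of size at most $N$, Tropp~\cite{Tr16} shows that
\[
\E\Big\|\sum_iS_i\Big\|\lesssim\sqrt{v\log d}+(\E\max_i\|S_i\|^2)^{1/2}\log d,
\]
where $v=\max\{\|\sum\E S_iS_i^\top\|,\|\sum\E S_i^\top S_i\|\}$. We take $S_i=B_i-\E B_i$, so that $v\le p^2N+pd_0$. Since $d_0,D\le\sqrt N$ and $p\sqrt N\ge\log d$, we obtain $\E\|\sum_iB_i\|\lesssim p\sqrt N\log^2d$. Now use~\eqref{eq:cs} and Jensen's inequality.
\end{proof}

\begin{lemma}\label{le:near}
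There is a constant $c_1>0$ such that the following holds for all sufficiently large $C_0$. Fix $\rho\le\alpha\sqrt N$ with $p\rho^2\ge C_0\Xi$. With probability at least $1-N^{-2}$, every $\Theta\in2\B$ with $L_Y(M+\rho\Theta)\le L_Y(M)+c_1p\rho^2$ satisfies $\|\Theta\|_F\le\gamma$.
\end{lemma}

\begin{proof}
The assumptions imply $p\sqrt N\ge\log d$. Write $X=M+\rho\Theta$ and
\[
\psi_\omega(\Theta)=\mathbf 1\{\omega\in\Omega\}\int_{M_\omega}^{\bar X_\omega}\big(h(t)-\mathbf 1\{Y_\omega=1\}\big)dt,\qquad
\Psi=\sup_{\Theta\in2\B}\Big|\sum_\omega(\psi_\omega-\E\psi_\omega)\Big|.
\]
Each $\psi_\omega$ is a $\rho\mathbf 1\{\omega\in\Omega\}$-Lipschitz function of $\Theta_\omega$ that vanishes at zero. Symmetrization, the contraction principle~\cite{LT} and Lemma~\ref{le:width} give $\E\Psi\lesssim\rho\sqrt{p\,\Xi}$.

We have $|\psi_\omega|\le2\alpha$ and $\sum_\omega\E\psi_\omega^2\le4p\rho^2$. Talagrand's inequality for independent summands~\cite{Ma} gives $\Psi\le2\E\Psi+C\sqrt{p\rho^2x}+C\alpha x$ with probability $1-e^{-x}$. Take $x=2\log N$. For any given $c_1$ and large $C_0$, this yields $\Psi\le c_1p\rho^2$.

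Since $\E\psi_\omega\ge\frac{p\kappa}2(\bar X_\omega-M_\omega)^2$, every $\Theta$ as in the statement satisfies
\[
\frac{p\kappa}2\|\bar X-M\|_F^2+\sqrt N\|X-\bar X\|_1\le2c_1p\rho^2 .
\]
Hence $\|\Theta\|_F\le2\sqrt{c_1/\kappa}+2c_1\alpha$, which is at most $\gamma$ for small $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The data enter only through Release, and $(k+1)\sum_t\epsilon_t\le\epsilon$. Privacy follows by adaptive composition. If $T\ge1$, then~\eqref{eq:T} gives $T\lesssim\log d$ and makes every $1/\epsilon_t$ polynomially bounded. This proves the running time.

The nuclear ball of radius $2$ in $\R^{d\times d}$ has Gaussian width at most $4\sqrt d$. By the matrix deviation inequality~\cite[Section 9.1]{Ve}, with probability $1-2e^{-d}$,
\begin{equation}\label{eq:sketch}
\sqrt s\,\|E\|_F\le|\Phi E|+C\sqrt d\qquad\text{whenever }\|E\|_*\le2.
\end{equation}
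Assume that~\eqref{eq:sketch} holds, that Lemma~\ref{le:near} holds for each $\rho_t$ with $t<T$, and that every call to Release has a witness. These events fail with total probability at most $C/N$. We prove by induction that $\|X^t-M\|_F\le\rho_t$. The case $t=0$ is clear.

\emph{Witnesses are accurate.} Let $R=(M-X^t)/\rho_t$. By the induction hypothesis and Lemma~\ref{le:width}, $R\in\B\cap\mathcal T_{2r}$, and $(R,R_{(j)}R_{(j)}^\top)\in\K_j$. By Lemma~\ref{le:release} and~\eqref{eq:T}, each witness $\Delta$ in round $t$ satisfies
\[
F_Y(\Delta)-L_Y(M)\le C2^{T-t}(rd+r^k)/\epsilon\le c_14^{T-t}p\rho_T^2=c_1p\rho_t^2.
\]
Lemma~\ref{le:near}, with $\Theta=\Delta-R$, gives $\|\Delta-R\|_F\le\gamma$.

\emph{The subspaces nearly contain $R$.} Let $(\Delta,P)$ be the witness for mode $j$. Then $|\Phi(P-\widehat P)|\le3$. For large $C_1$, \eqref{eq:sketch} gives $\|P-\widehat P\|_F\le\gamma^2/\sqrt{2r}$. Let $\Pi'$ project onto the column space of $(I-\Pi_j)R_{(j)}$. It has rank at most $2r$ and is orthogonal to $\Pi_j$. The eigenvalues of $\widehat P$ after the first $r'$ are at most $1/r'$, so $\ip{\Pi'}{\widehat P}\le\gamma^2$. Thus
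\[
\|\Pi'\Delta_{(j)}\|_F^2\le\ip{\Pi'}P\le2\gamma^2,\qquad
\|(I-\Pi_j)R_{(j)}\|_F=\|\Pi'R_{(j)}\|_F\le3\gamma.
\]
Summing over the modes gives $\|R-\Pi R\|_F\le3k\gamma$.

\emph{The error halves.} The last witness of the round gives $\|G-\Pi R\|_F\le2\gamma$. Hence $X^t+\rho_tG$ is within $(3k+2)\gamma\rho_t$ of $M$. The truncated higher-order SVD moves a tensor by at most $\sqrt k$ times its distance from $\mathcal T_r$~\cite{DDV}. Therefore
\[
\|X^{t+1}-M\|_F\le(1+\sqrt k)(3k+2)\gamma\rho_t=\rho_{t+1}.
\]

Clipping does not increase the error. The definition of $T$ gives $\rho_T^2/N\le4C_0(\Xi+(rd+r^k)/\epsilon)/n$, as required. The failure event adds at most $4\alpha^2C/N\lesssim1/n$ to the expectation.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:B}

\begin{proof}
We use Assouad's method with a coupling, as in~\cite{ASZ}. In each mode $j$ choose $n_j$ disjoint intervals of length $b_j\le d/n_j$, where $b_j$ is a power of two. Take $(n_1,\dots,n_k)$ to be $(d,r,1,\dots,1)$ or $(r,\dots,r)$, whichever has the larger product. The products of intervals form $K\ge(rd+r^k)/2$ disjoint cells of size $b=\prod_jb_j$. In both cases, any tensor that is constant on each cell with value $\pm\alpha$, and zero elsewhere, lies in $\mathcal M_r$.

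The size $b$ can be any power of two up to a maximum that is at least $2^{-k}N/K$. Choose the largest possible $b\le1/(p\epsilon)$. Then $Kb/N\ge\min\{2^{-k},K/(2n\epsilon)\}$.

On neighbors, the outputs of an $(\epsilon,\delta)$-DP mechanism are at total variation distance at most $\epsilon/2+\delta\le3\epsilon/4$. If two of our tensors differ in one cell, their data can be coupled to have the same $\Omega$ and to differ in at most $pb$ entries in expectation. The output laws are then at distance at most $3pb\epsilon/4\le3/4$. For every output, the two squared errors on that cell sum to at least $2b\alpha^2$. Their average expectation is thus at least $b\alpha^2/4$. Averaging over all sign patterns and summing over the cells gives risk at least $Kb\alpha^2/(4N)$.
\end{proof}

\section{Proof of Theorem~\ref{th:grad}}\label{app:C}

We fix the internal randomness of the mechanism. A query $a$ may always be \emph{split} into $B$ copies of $a/\sqrt B$. This keeps the budget, and the original answer is recovered as the sum of the new answers divided by $\sqrt B$. We write $Z=(Z_1,\dots,Z_Q)$ and $\nu=\sum_q\zeta_qa_q$. The budget implies $\E e^{\lambda\nu_\omega}\le e^{\lambda^2\epsilon^2/2}$ for all $\lambda$.

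\subsection{Tools}

Call a random vector $X$ $K$-sub-Gaussian if $\|\ip bX\|_{\psi_2}\le K|b|$ for all $b$. We use four known facts.

\begin{enumerate}
\item[(F1)] Let $X$ be $K$-sub-Gaussian. For every matrix $B$, the $\psi_1$ norm of $|BX|^2$ is at most $K^2\|B\|_F^2$. For matrices $B_i$ of size at most $N^2$ and $t\ge\log d$, with probability $1-2e^{-t}$,
\[
\Big\|\sum_iX_iB_i\Big\|\lesssim K\sqrt t\,\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}^{1/2}.
\]
This is the Gaussian series bound~\cite{Tr12} combined with the tail form of Talagrand's comparison theorem~\cite[Section 8.6]{Ve}. The coordinates of $X$ need not be independent.

\item[(F2)] Let $H_q$ be predictable $d_1\times d_2$ matrices, and let $v=\max\{\|\sum H_qH_q^\top\|,\|\sum H_q^\top H_q\|\}$. For $\lambda,t>0$,
\[
\PP\Big(\Big\|\sum_q\zeta_qH_q\Big\|>\frac t\lambda+\frac{\lambda v}2\Big)\le(d_1+d_2)e^{-t}.
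\]
This is Markov's inequality for the trace exponential supermartingale of~\cite{Tr11}, applied to the Hermitian dilations.

\item[(F3)] Let $\mu$ be a compactly supported $C^1$ density with finite Fisher information. Let $\tilde\mu$ be a bounded, compactly supported density, and let $\mathsf T$ be the Brenier map from $\mu$ to $\tilde\mu$. Then
\[
\int\tilde\mu\log\tilde\mu\ge\int\mu\log\mu+\int\ip{\nabla\mu(x)}{\mathsf Tx-x}\,dx .
\]
This is displacement convexity of entropy; see~\cite{CE} and~\cite[Chapter 10]{AGS}.

\item[(F4)] Call a density proportional to $e^{-U}$ on a convex set \emph{strongly log-concave} if $U(x)-|x|^2$ is convex. Under such a law, a centered $1$-Lipschitz function has $\psi_2$ norm $O(1)$~\cite{Le}.
\end{enumerate}

The next lemma says that a density which lies below its tangent Gaussians, up to a small average defect, is close to a strongly log-concave one.

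\begin{lemma}\label{le:env}
Let $\mu=e^{-U}$ be a positive density on an open cube $(-1,1)^b$, and suppose that its extension by zero is as in (F3). Put
\[
\Def(x)=\sup_{x'}\big\{U(x)+\ip{\nabla U(x)}{x'-x}+|x'-x|^2-U(x')\big\},
\]
and assume that $\Lambda=\E_\mu\Def<\infty$. Then there is a strongly log-concave $\tilde\mu$ on the cube with $\KL(\mu\|\tilde\mu)\le\Lambda$, and a coupling with $\E|x-\tilde x|^2\le\Lambda$. If $\mu$ is symmetric, so is $\tilde\mu$.
\end{lemma}

\begin{proof}
Let $\tilde U(x')=\sup_x\{U(x)+\ip{\nabla U(x)}{x'-x}+|x'-x|^2-\Def(x)\}$. Then $\tilde U\le U$, the function $\tilde U$ is bounded below, and $\tilde U(x')-|x'|^2$ is a supremum of affine functions. Put $z=\int e^{-\tilde U}\ge1$ and $\tilde\mu=e^{-\tilde U}/z$. By (F3), and then by the definition of $\tilde U$,
\[
\log z\le\E_\mu\big[U(x)+\ip{\nabla U(x)}{\mathsf Tx-x}-\tilde U(\mathsf Tx)\big]\le\Lambda-\E_\mu|\mathsf Tx-x|^2 .
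\]
This gives the coupling. Also $\KL(\mu\|\tilde\mu)=\E_\mu(\tilde U-U)+\log z\le\Lambda$. The construction preserves symmetry.
\end{proof}

The second lemma replaces the bits by Gaussian variables.

\begin{lemma}\label{le:clt}
Let $(Y_\omega)_{\omega\in\Omega}$ be independent signs with means in $[-\frac12,\frac12]$. Let $y$ have independent Gaussian coordinates with the same means and variances. For a Gaussian query mechanism with budget $\epsilon\le1$, the laws of $Z$ on inputs $Y$ and $y$ are at total variation distance at most $C\sqrt{|\Omega|}\,\epsilon^2$.
\end{lemma}

\begin{proof}
Subtract the means from the answers and absorb the standard deviations into the queries. This does not increase the budget. We then compare a standard Gaussian input with an input $\xi$ whose coordinates are independent, centered, of variance one and bounded by $\sqrt3$. Expectations below refer to the input $\xi$. Put
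\[
J_q=\sum_{i\le q}a_ia_i^\top,\quad f_q=\sum_{i\le q}Z_ia_i,\quad S_q=(I+J_q)^{-1},\quad e=\E[\xi-\nu\mid Z],\quad J=J_Q.
\]

We first bound $e$. Since $\nu=f_Q-J\xi$, the variable $u=\nu_\omega+J_{\omega\omega}\xi_\omega$ is a function of $Z$ and $\xi_{-\omega}$. Given these, $\xi_\omega$ has its prior law tilted by $\exp(u\xi_\omega-J_{\omega\omega}\xi_\omega^2/2)$. Because $\xi_\omega$ is bounded, Taylor's formula shows that the tilted mean is $u+O(u^2+J_{\omega\omega})$. Thus $\E[\xi_\omega-\nu_\omega\mid Z,\xi_{-\omega}]=O(u^2+\epsilon^2)$. As $\E u^4\lesssim\epsilon^4$, we get $\E|e|^2\lesssim|\Omega|\epsilon^4$. This bound holds for every mechanism with budget $\epsilon$.

Now split every query into $B$ parts. Given $Z_{\le q}$, let $a=a_{q+1}$ and $W=\ip a\xi$. Under the Gaussian input, the next answer has law $\mathcal N(\ip a{S_qf_q},1+v)$, where $v=a^\top S_qa\le|a|^2$. Under the input $\xi$ it has the law $P$ of $W+\zeta_{q+1}$. Let $\bar W$ be the conditional mean of $W$, and let $W_0,W_0'$ be conditionally independent copies of $W-\bar W$. Then
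\[
\KL(P\|\mathcal N(\bar W,1))\le\chi^2(P\|\mathcal N(\bar W,1))=\E e^{W_0W_0'}-1=O(B^{-2}),
\]
with a constant that may depend on $|\Omega|$. Changing the reference variance to $1+v$ adds at most $v^2=O(B^{-2})$. Changing the reference mean then adds at most half the square of
\[
\bar W-\ip a{S_qf_q}=\Big\langle S_qa,\ \E\Big[\xi-\sum_{i\le q}\zeta_ia_i\ \Big|\ Z_{\le q}\Big]\Big\rangle=\ip{S_qa}{\E[e\mid Z_{\le q}]}.
\]
For large $B$, the Sherman--Morrison formula gives $S_qaa^\top S_q=(1+v)(S_q-S_{q+1})\preceq2(S_q-S_{q+1})$. By the chain rule, Jensen's inequality and telescoping, the divergence between the two transcripts is at most
\[
\frac12\E\sum_q\ip{S_qa_{q+1}}e^2+O(Q/B)\le\E|e|^2+O(Q/B),
\]
where $Q$ is the original number of queries. Apply data processing, let $B\to\infty$, and use Pinsker's inequality.
\end{proof}

\subsection{The Prior and the Alignment}

Let $x^{(1)},\dots,x^{(k)}\in(-1,1)^d$ have independent coordinates with density proportional to $(1-t^2)^2$. This density extends by zero to a $C^1$ function, and it has finite Fisher information and variance $1/7$. The second derivative of its negative logarithm is at least $4$. Put $s=x^{(1)}\otimes\dots\otimes x^{(k)}$ and $M=\theta s$.

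An observed rating has mean $\phi(s_\omega)$ and standard deviation $\sigma(s_\omega)$, where
\[
\phi(t)=2h(\theta t)-1=\sum_{m\text{ odd}}c_mt^m,\qquad\sigma(t)=\sqrt{1-\phi(t)^2}=1+\sum_{m\ge2\text{ even}}c_mt^m .
\]
Choose the constant $\theta\in(0,\alpha]$ so small that these expansions hold on $[-1,1]$ and
\begin{equation}\label{eq:bm}
\sum_{m\ge1}b_mm^2\le1,\qquad\text{where }b_m=2^mm^2|c_m|.
\end{equation}
In particular $|\phi|\le\frac12$ on $[-1,1]$.

By Chernoff's bound, with probability $1-o(1)$ the following holds for every nonempty $I\subsetneq[k]$:
\begin{equation}\label{eq:deg}
\text{at most $C(n/d^{|I|}+\log d)$ elements of $\Omega$ share the same coordinates $\omega_I$.}
\end{equation}
Fix such an $\Omega$, and let $\deg=C(n/d+\log d)$. Put
\[
\ell=\log^2d,\qquad\eta=\epsilon^2\Big(\frac{n^2}N+\frac{n\log d}d+\log^2d\Big).
\]
The assumptions of the theorem give
\begin{equation}\label{eq:eta}
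\eta=o(\ell^{-k}),\qquad\epsilon^2\deg\lesssim\eta,\qquad|\Omega|\epsilon^4=o(1).
\end{equation}
Apply Lemma~\ref{le:clt} conditionally on the factors. At a cost of $o(1)$ in probability, we may run the mechanism on
\[
y_\omega=\phi(s_\omega)+\sigma(s_\omega)g_\omega,\qquad g_\omega\sim\mathcal N(0,1)\text{ independent}.
\]
We do so from now on, and take $d$ large. A quantity is \emph{negligible} if it is $O(d^{-A})$ for every $A$, uniformly in $n$, $\epsilon$, $\Omega$ and the mechanism.

Fix two modes $j\ne j'$, and write $u=x^{(j)}$ and $v=x^{(j')}$. Powers of vectors are taken entrywise. Let $w_{\omega m}=\prod_{l\ne j,j'}(x^{(l)}_{\omega_l})^m$ for odd $m$, and let $w_{\omega m}$ be $g_\omega$ times this product for even $m$. Define the $d\times d$ matrices
\[
H_{qm}=2^{-m}\sum_{\omega\in\Omega}a_{q\omega}w_{\omega m}\,e_{\omega_j}e_{\omega_{j'}}^\top,\qquad G_m=\sum_q\zeta_qH_{qm},
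\]
and, for $i\in[d]$, the quantities
\begin{gather*}
V_m^2=\max\Big\{\Big\|\sum_qH_{qm}H_{qm}^\top\Big\|,\Big\|\sum_qH_{qm}^\top H_{qm}\Big\|\Big\},\\
\beta_{im}^2=\sum_q(H_{qm}v^m)_i^2,\qquad\beta_{d+i,m}^2=\sum_q(H_{qm}^\top u^m)_i^2 .
\end{gather*}
Let $V^{jj'}=\sup_{m\text{ odd}}V_m$. The \emph{alignment} is $V=\max_{j\ne j'}V^{jj'}$.

The quantities $V_m$ and $\beta_{im}$ are unchanged by an orthogonal transformation of the index $q$. When applying (F1) conditionally on $Z$, we may therefore assume that $q$ takes at most $N$ values.

\begin{lemma}\label{le:even}
Outside an event of negligible probability, $V_m\le1/\ell$ and $\beta_{im}\le1/\ell$ for all even $m$ and all $i\le2d$.
\end{lemma}

\begin{proof}
Condition on all factors and on $Z$. Then $g$ is Gaussian with covariance at most $I$. The gradient of its log-density has coordinates $-g_\omega+\sigma(s_\omega)\nu_\omega$ and mean zero. Hence the conditional mean of $g$ is $\bar g_\omega=\sigma(s_\omega)\E[\nu_\omega\mid x,Z]$. By Jensen's inequality, $\|\bar g\|_\infty\le\epsilon\sqrt\ell$ outside an event of negligible probability.

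Let $a_{\cdot\omega}=(a_{q\omega})_q$, so that $|a_{\cdot\omega}|\le\epsilon$. The matrix $2^m(H_{1m}\ \cdots\ H_{Qm})$ equals $\sum_\omega g_\omega B_\omega$. Here $B_\omega$ is $e_{\omega_j}(a_{\cdot\omega}\otimes e_{\omega_{j'}})^\top$ times a scalar in $[-1,1]$ that is fixed by the conditioning. Both $\|\sum B_\omega B_\omega^\top\|$ and $\|\sum B_\omega^\top B_\omega\|$ are at most $\epsilon^2\deg$. By (F1), the contribution of $g-\bar g$ has norm $O(\sqrt{m\ell\eta})$, except with probability $2e^{-m\ell}$.

Let $E$ be the $d\times d$ matrix that counts the elements of $\Omega$ with given $(\omega_j,\omega_{j'})$. Then $\|E\|\le\deg$. The Gram matrix of the rows of $\sum\bar g_\omega B_\omega$ is bounded entrywise in absolute value by $\epsilon^2\|\bar g\|_\infty^2EE^\top$. So the contribution of $\bar g$ has norm at most $\epsilon\|\bar g\|_\infty\deg\lesssim\sqrt\ell\,\eta$.

The same two bounds hold for $2^m\beta_{im}$ with $i\le d$. Indeed, it is the norm of a sum of at most $\deg$ vectors $g_\omega a_{\cdot\omega}$, with fixed coefficients in $[-1,1]$. Exchanging $j$ and $j'$ treats the remaining quantities. We conclude by~\eqref{eq:eta}, $k\ge3$ and a union bound over $m$ and $i$.
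\end{proof}

\subsection{Small Alignment Gives a Nearly Log-Concave Posterior}

Let $\F$ be generated by $Z$, $g$ and the factors other than $u,v$. Let $\mu$ be the conditional law of $(u,v)$ given $\F$. The matrices $H_{qm}$, and hence $V^{jj'}$, are $\F$-measurable.

\begin{lemma}\label{le:post}
Outside an event in $\F$ of negligible probability, the following holds. If $V^{jj'}\le2/\ell$, then $\mu$ is within negligible total variation distance of a symmetric, strongly log-concave law $\tilde\mu$ on $(-1,1)^{2d}$. Under $\tilde\mu$, the vectors $u^m$ and $v^m$ are $Cm$-sub-Gaussian for every odd $m$.
\end{lemma}

\begin{proof}
The last sentence holds for any symmetric, strongly log-concave law on the cube, by (F4). Indeed, $\ip b{u^m}$ is odd and $m|b|$-Lipschitz there.

The density $\mu=e^{-U}$ is proportional to the prior times $\exp(-\frac12\sum_q(Z_q-\ip{a_q}{y(u,v)})^2)$. It is invariant under $(u,v)\mapsto(-u,-v)$. Let $\tilde\mu$ and $\Lambda$ be as in Lemma~\ref{le:env}. The true pair has conditional law $\mu$, so $\Lambda=\E[\Def(u,v)\mid\F]$. By Pinsker's inequality, it suffices to show that $\Lambda$ is negligible.

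\emph{Step 1: the defect at the true pair.} The log-likelihood is concave in $y$, and its gradient at the true $y$ is $\nu$. The prior contributes curvature at least $4$. Writing $\delta=(u'-u,v'-v)$, we obtain
\[
\Def(u,v)\le\sup_{u',v'}\{\mathrm{Rem}-|\delta|^2\},\qquad\mathrm{Rem}=\ip\nu{y(u',v')-y(u,v)-\nabla y(u,v)\delta}.
\]
In particular $\Def\lesssim(1+\|g\|_\infty)\|\nu\|_1$. So $\Lambda$ is finite, and $\E\Def^2$ is polynomially bounded in $d$.

Up to a constant, $\ip\nu{y(u',v')}=\sum_m2^mc_m(u'^m)^\top G_mv'^m$. On $[-1,1]$, the first two derivatives of $t^m$ are bounded by $m$ and $m^2$. Let $F_m=(G_mv^m,G_m^\top u^m)\in\R^{2d}$. Expanding each bilinear term gives
\begin{equation}\label{eq:rem}
\mathrm{Rem}\le\frac12\sum_mb_m\Big(\|G_m\|\,|\delta|^2+\sum_{i\le2d}|F_{mi}|\,\delta_i^2\Big).
\end{equation}

Apply (F2) conditionally on all factors and on $g$, with $\lambda=2\ell$ and $t=m\ell$. Outside an event of negligible probability, for all $m$ and $i$,
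\[
\|G_m\|\le\frac m2+\ell V_m^2,\qquad|F_{mi}|\le\frac m2+\ell\beta_{im}^2 .
\]
Let $\mathcal E$ be the event that these bounds and those of Lemma~\ref{le:even} hold. On $\mathcal E\cap\{V^{jj'}\le2/\ell\}$ we have $\|G_m\|\le m^2$ and $|F_{mi}|\le m^2+(\ell\beta_{im}^2-m^2/2)_+$. The positive part vanishes for even $m$. Now~\eqref{eq:bm}, \eqref{eq:rem} and $\delta_i^2\le4$ give
\begin{equation}\label{eq:def}
\Def(u,v)\le2\sum_{m\text{ odd}}b_m\sum_{i\le2d}(\ell\beta_{im}^2-m^2/2)_+ .
\end{equation}
By the Cauchy--Schwarz and Markov inequalities, $\E[\Def\,\mathbf 1_{\mathcal E^c}\mid\F]$ is negligible outside an event in $\F$ of negligible probability. We discard that event.

\emph{Step 2: a self-bounding inequality for $\Lambda$.} Condition on $\F$, and assume $V^{jj'}\le2/\ell$. Couple $(u,v)$ with $(\tilde u,\tilde v)\sim\tilde\mu$ as in Lemma~\ref{le:env}. For odd $m$, define $\tilde\beta_{im}$ from $(\tilde u,\tilde v)$ with the same matrices $H_{qm}$. We have $\sum_q|H_{qm}z|^2\le V_m^2|z|^2$ for all $z$, and likewise for the transposes. Therefore
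\[
\sum_i(\ell\beta_{im}^2-m^2/2)_+\le\sum_i(2\ell\tilde\beta_{im}^2-m^2/2)_++2\ell V_m^2m^2\big(|u-\tilde u|^2+|v-\tilde v|^2\big).
\]
Each $\tilde\beta_{im}$ has the form $|B\tilde v^m|$ or $|B\tilde u^m|$ with $\|B\|_F\le V_m\le2/\ell$. By (F1), $2\ell\tilde\beta_{im}^2$ has $\psi_1$ norm $O(m^2/\ell)$. The first sum on the right thus has expectation at most $Cdm^2e^{-c\ell}$. Taking expectations in~\eqref{eq:def} and using~\eqref{eq:bm}, we find
\[
\Lambda\le\text{negligible}+\frac{16}\ell\,\Lambda .
\]
Since $\Lambda$ is finite, it is negligible.
\end{proof}

\subsection{The Alignment Stays Small}

\begin{lemma}\label{le:align}
For every Gaussian query mechanism with budget $\epsilon$, the probability that $V>1/\ell$ is negligible.
\end{lemma}

\begin{proof}
\emph{Step 1: the probability that $1/\ell<V\le2/\ell$ is negligible.} After relabeling the modes, it suffices to bound $\|\sum_qH_{qm}H_{qm}^\top\|$ for $(j,j')=(1,2)$ and odd $m$. Extend the queries by zero outside $\Omega$. For $2\le l\le k$, contract the array $(a_{q\omega})$ with $(x^{(i)})^m$ in every mode $i>l$. For $I\subset[l]$ with $1\in I$ and $2\notin I$, arrange the result as a matrix $T_{l,I}$ with rows $\omega_I$ and columns $(q,\omega_{[l]\setminus I})$. Put $t_l=\max_I\|T_{l,I}\|$. The quantity to be bounded is $(2^{-m}t_2)^2$.

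Let $\Omega_I$ be the indicator of $\Omega$, arranged with rows $\omega_I$ and columns $\omega_{[k]\setminus I}$. The budget gives $|\sum_qa_{q\omega}a_{q\omega'}|\le\epsilon^2$. So $T_{k,I}T_{k,I}^\top$ is bounded entrywise in absolute value by $\epsilon^2\Omega_I\Omega_I^\top$. The Schur test and~\eqref{eq:deg} give
\[
t_k^2\lesssim\epsilon^2\max_{1\le i<k}\Big(\frac n{d^i}+\log d\Big)\Big(\frac n{d^{k-i}}+\log d\Big)\lesssim\eta .
\]

For $l\ge3$, write $T_{l-1,I}=\sum_i(x_i^{(l)})^mB_i$. The matrices $B_i$ depend only on $Z$ and on the factors of index greater than $l$. They satisfy
\[
\Big\|\sum_iB_iB_i^\top\Big\|=\|T_{l,I}\|^2,\qquad\Big\|\sum_iB_i^\top B_i\Big\|=\|T_{l,I\cup\{l\}}\|^2 .
\]
Apply Lemma~\ref{le:post} to the pair of modes $(1,l)$, whose conditioning fixes every $B_i$. Under $\tilde\mu$, use (F1) with $t=m\ell$ and take a union bound over $m$ and $I$. Then return to $\mu$, at negligible cost. Thus, outside an event of negligible probability, $V\le2/\ell$ implies
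\[
t_{l-1}\le Cm^{3/2}\sqrt\ell\;t_l\qquad\text{for all odd $m$ and $3\le l\le k$.}
\]
It follows that $V\lesssim\sqrt{\ell^{k-2}\eta}$, which is less than $1/\ell$ by~\eqref{eq:eta}.

\emph{Step 2: continuity.} Splitting does not change $V$, so we may assume $|a_q|^2\le N^{-3}$. For $0\le i\le N^4$, stop the mechanism just before $\sum_q|a_q|^2$ would exceed $iN^{-3}$, and set the later queries to zero. Each stopped mechanism has budget $\epsilon$. Let $V(i)$ be its alignment, computed on the same run. Then $V(0)=0$. Also $V(N^4)=V$, because $\sum_q|a_q|^2\le N$.

For fixed factors, $V$ is a seminorm of the array of queries, and $V^2\le N\sum_q|a_q|^2$. Hence $|V(i+1)-V(i)|\le\sqrt2/N<1/\ell$. If $V>1/\ell$, some $V(i)$ must lie in $(1/\ell,2/\ell]$. Step 1 and a union bound over $i$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:grad}]
By the law of large numbers, $\|M\|_F^2\ge\theta^28^{-k}N$ with probability $1-o(1)$. Let $B=\widehat M/\|\widehat M\|_F$, with $B=0$ if $\widehat M=0$. Contracting $B$ with $x^{(3)},\dots,x^{(k)}$ gives a matrix $B'$ with $\|B'\|_F^2\le d^{k-2}$. This matrix is $\F$-measurable for the pair of modes $(1,2)$. By Lemmas~\ref{le:post} and~\ref{le:align} and by (F1), outside an event of negligible probability,
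\[
\ip BM^2\le\theta^2d\,|B'x^{(2)}|^2\lesssim\ell\,d^{k-1}=o(N).
\]
Finally, $\|\widehat M-M\|_F^2\ge\|M\|_F^2-\ip BM^2$, which proves the claim for the input $y$. Lemma~\ref{le:clt} and~\eqref{eq:eta} transfer it to the binary ratings.
\end{proof}

\end{document}
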